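# A Short Proof for Fictitious Play in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-form fictitious play (XFP) averages best responses directly in behavioural strategies. Heinrich, Lanctot and Silver showed that, in finite games with perfect recall, it is realization-equivalent to a generalised weakened fictitious play. It therefore approaches the set of Nash equilibria whenever all such processes do. This paper gives a short proof of their theorem, together with the convergence results it imports for two-player zero-sum and potential games. The equivalence follows from one telescoping identity. Convergence rests on one compactness lemma: every limit point is a proper mixture of a limit point and one of its own best responses. The lemma replaces the theory of differential inclusions. The only outside result used is Sard's theorem, and only for potential games.

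## 1. Introduction

In Brown's (1951) fictitious play, each player keeps an average strategy and moves it towards a best response to the other players' averages. Heinrich, Lanctot & Silver (2015) carried this process over to behavioural strategies. Their main result, Theorem 7, says that XFP follows a normal-form generalised weakened fictitious play and shares its convergence guarantees.

The established route from the XFP update to an equilibrium has two stages. The first passes to the normal form through Kuhn's theorem, the characterization of equivalence by realization plans, and a mixing lemma. The second invokes Leslie & Collins (2006), and holds most of the difficulty. The iterates are interpolated into a perturbed solution of a differential inclusion, their limit set is shown to be internally chain-recurrent, and a Lyapunov analysis in continuous time identifies such sets.

Our first step reduces the first stage to multiplying the update by its denominator. No mixed strategy is ever converted into a behavioural one. This streamlines known algebra and is not a new idea.

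Our second step is the main simplification. Looking a short way back from a limit point $Z$ gives

$$Z=(1-h)Y+hB,\qquad 0<h<1,$$

where $Y$ is a limit point and $B$ is an exact best response to $Z$ itself. In a two-player zero-sum game, the exploitability of $Z$ is then at most $1-h$ times that of $Y$. So the largest exploitability of a limit point is zero.

We keep the full generality of the original theorem: any number of players, any initial profile, arbitrary vanishing stepsizes with divergent sum, and arbitrary vanishing best response errors.

### 1.1. Related work

Realization plans come from the sequence form (von Stengel, 1996), and drawing all actions independently in advance is Kuhn's (1953) construction. Our telescoping identity is the algebra behind Lemma 6 of Heinrich et al. (2015) and the reach-weighted averages of Zinkevich et al. (2007). Later treatments rely on the same mixing lemma (Čermák et al., 2018) or on the same differential inclusion results (Schulze, 2023).

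Robinson (1951) proved convergence of ordinary fictitious play in zero-sum games by induction over submatrices, and Van der Genugten (2000) allowed approximate responses. Monderer & Shapley (1996) treated ordinary fictitious play with identical interests. The general result of Leslie & Collins (2006) rests on the limit set theorem of Benaïm et al. (2005). Short arguments exist for zero-sum games in continuous time (Hofbauer & Sorin, 2006; Driesen, 2009), but need a further transfer to discrete time.

The closest ideas to ours are the following. Hofbauer & Sorin (2006) combine invariance of the limit set under the best response dynamics with decay of exploitability along its solutions. Our Lemma 4 is a substitute for that invariance. Because the game is finite, a single line segment can replace a solution, and the decay becomes linear algebra. We have not found this argument in the literature. For potential games, the use of Sard's theorem is taken from Benaïm et al. (2005), and the level-crossing argument is a standard device of stochastic approximation.

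## 2. Background

This section fixes notation and verifies the elementary facts that the proofs use.

### 2.1. Extensive-Form

We consider a finite game tree with players $1,\dots,n$ and chance. A behavioural strategy $\pi^i$ assigns a distribution $\pi^i(u)$ over actions to each information state $u$ of player $i$. The player's expected payoff under a profile $\pi$ is $R^i(\pi)$.

For a state $s$, the *sequence* $\sigma^i_s$ lists the pairs $(u,a)$ of information states and actions of player $i$ on the path to $s$. We assume *perfect recall*: all states in an information state $u$ give the acting player the same sequence $\sigma_u$. Hence no information state occurs twice in a sequence, and every nonempty sequence has the form $\sigma_u a$, that is, $\sigma_u$ followed by $(u,a)$.

### 2.2. Normal-Form

A pure strategy selects one action at each of a player's information states. A mixed strategy is a distribution over pure strategies. We write mixed strategies and profiles in capitals and use the maximum norm, so any two profiles are at distance at most 1.

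A strategy is an $\epsilon$-best response if no strategy of the same kind, behavioural or mixed, earns more than $\epsilon$ above it against the given opponents. We write $b_\epsilon(\cdot)$ for the set of profiles of $\epsilon$-best responses, and $b=b_0$. A profile $\pi$ is a Nash equilibrium if $\pi\in b(\pi)$.

### 2.3. Realization-equivalence

Two strategies of a player are *realization-equivalent* if they give every state the same probability of being reached, whatever the opponents' strategies.

For a behavioural strategy $\pi$, put $x_\pi(\sigma)=\prod_{(u,a)\in\sigma}\pi(u,a)$. For a mixed strategy $\Pi$, let $x_\Pi(\sigma)$ be the probability that the drawn pure strategy selects every action in $\sigma$. This is linear in $\Pi$. As the players randomize independently,

$$\Pr(\text{play reaches }s)=\chi(s)\prod_i x^i(\sigma^i_s), \tag{1}$$

where $\chi(s)$ is the product of the chance probabilities on the path and $x^i$ belongs to player $i$'s strategy. Strategies with the same $x$ are thus realization-equivalent, and can be exchanged without changing any payoff.

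Given a behavioural strategy $\pi$, let $\hat\pi$ be the mixed strategy that draws an action from $\pi(u)$ independently at every $u$. No information state is repeated in a sequence, so

$$x_{\hat\pi}=x_\pi. \tag{2}$$

The payoff of a strategy of either kind is therefore an average of payoffs of pure strategies. Pure strategies belong to both kinds, so the best response value is always the maximum over pure strategies $P^i$. For a profile of either kind, define the *exploitability*

$$\delta(\pi)=\sum_i\Big[\max_{P^i}R^i(P^i,\pi^{-i})-R^i(\pi)\Big].$$

On each of the two compact profile spaces, $\delta$ is continuous and nonnegative, and vanishes exactly at the Nash equilibria. Hence a sequence of profiles approaches the set of equilibria if and only if its exploitability tends to zero.

As usual, this is what *converging to equilibrium* means. Convergence to a single point can fail even for ordinary fictitious play in zero-sum games (Moon, 2026).

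### 2.4. Fictitious Play

Throughout, stepsizes $\alpha_t\in[0,1]$ and errors $\epsilon_t\ge0$ satisfy

$$\alpha_t\to0,\qquad \sum_t\alpha_t=\infty,\qquad \epsilon_t\to0. \tag{3}$$

**Definition 1** (Leslie & Collins, 2006). A *generalised weakened fictitious play* is a sequence of mixed profiles with

$$\Pi_t=(1-\alpha_t)\Pi_{t-1}+\alpha_t(B_t+M_t),\qquad B_t\in b_{\epsilon_t}(\Pi_{t-1}),$$

where (3) holds and, for every $T>0$,

$$\lim_{t\to\infty}\ \sup\Big\{\Big\|\sum_{j=t+1}^{l}\alpha_jM_j\Big\| : l\ge t,\ \sum_{j=t+1}^{l}\alpha_j\le T\Big\}=0. \tag{4}$$

**Definition 2.** A game has the *fictitious play property* if every generalised weakened fictitious play in it converges to equilibrium.

This is the sense in which Heinrich et al. (2015, Section 2.4) use the term. Monderer & Shapley (1996) require convergence only of ordinary fictitious play, where $\alpha_t=1/t$, $\epsilon_t=0$ and $M_t=0$. Appendix B shows that the theorem would be false under that reading.

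## 3. Extensive-Form Fictitious Play

The next statement is Theorem 7 of Heinrich et al. (2015). All proofs are in Appendix A.

**Theorem 3.** *In a finite game with perfect recall, let $\pi_1$ be any behavioural profile and assume (3). Let $\beta_{t+1}\in b_{\epsilon_{t+1}}(\pi_t)$ and, for each player $i$ and each of their information states $u$,*

$$\pi^i_{t+1}(u)=\pi^i_t(u)+\frac{\alpha_{t+1}\,x_{\beta^i_{t+1}}(\sigma_u)\,\big(\beta^i_{t+1}(u)-\pi^i_t(u)\big)}{(1-\alpha_{t+1})\,x_{\pi^i_t}(\sigma_u)+\alpha_{t+1}\,x_{\beta^i_{t+1}}(\sigma_u)}. \tag{5}$$

*Where the denominator is zero, $\pi^i_{t+1}(u)$ may be any distribution. Then $(\pi_t)$ is realization-equivalent to a generalised weakened fictitious play with $M_t=0$. If the game has the fictitious play property, $(\pi_t)$ converges to equilibrium.*

Applying the theorem to a given game requires knowing that the game has the property. The next section proves this for both classes named by Heinrich et al.

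## 4. Zero-Sum and Potential Games

Both classes are handled by one lemma, which holds in every finite game.

**Lemma 4.** *Let $(\Pi_t)$ be a generalised weakened fictitious play, and let $\Pi_{t_k}\to Z$ with $t_k\to\infty$. For every sufficiently small $h>0$ there are a limit point $Y$ of $(\Pi_t)$ and a profile $B\in b(Z)$ such that*

$$Z=(1-h)Y+hB. \tag{6}$$

*Moreover, along a subsequence, $Y=\lim_k\Pi_{\tau_k}$ for times $\tau_k<t_k$ such that $\|\Pi_t-Z\|\le2h$ whenever $\tau_k\le t\le t_k$.*

The profile $B$ responds to the endpoint $Z$ of the step (6), whereas a fictitious play step responds to its starting point. This is why exploitability contracts with no error term in the zero-sum case.

**Corollary 5.** *Finite two-player zero-sum games have the fictitious play property. Given perfect recall, XFP converges to equilibrium in them.*

A game is a (weighted) *potential game* if there are weights $\kappa_i>0$ and a function $\Phi$ on pure profiles, extended multilinearly, such that for all $i$, $B^i$ and $\Pi$,

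$$R^i(B^i,\Pi^{-i})-R^i(\Pi)=\kappa_i\big[\Phi(B^i,\Pi^{-i})-\Phi(\Pi)\big].$$

Here (6) shows that the process can approach a non-equilibrium limit point only from lower values of $\Phi$.

**Corollary 6.** *Finite potential games have the fictitious play property. Given perfect recall, XFP converges to equilibrium in them.*

## 5. Conclusion

We have proved the XFP theorem, and its application to finite two-player zero-sum and potential games, entirely in discrete time. In the zero-sum case the whole argument consists of a telescoping identity, a compactness lemma and a one-line inequality. For other games the fictitious play property remains a hypothesis, exactly as in the original theorem. Like that theorem, our argument gives no rate of convergence.

## A. Proofs

**Proof of Theorem 3.** Fix $i$ and $t$. Write $\pi,\beta,\mu,\alpha$ for $\pi^i_t,\beta^i_{t+1},\pi^i_{t+1},\alpha_{t+1}$, and put $y=(1-\alpha)x_\pi+\alpha x_\beta$. Multiplying (5) by its denominator gives

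$$y(\sigma_u)\,\mu(u,a)=(1-\alpha)x_\pi(\sigma_u)\pi(u,a)+\alpha x_\beta(\sigma_u)\beta(u,a)=y(\sigma_ua).$$

This also holds when $y(\sigma_u)=0$, since then every term vanishes. As $y(\emptyset)=1$, applying the identity along a sequence yields $y=x_\mu$.

Define, player by player, $\Pi_1=\hat\pi_1$ and $\Pi_{t+1}=(1-\alpha_{t+1})\Pi_t+\alpha_{t+1}\hat\beta_{t+1}$. By (2) and linearity, $x_{\Pi^i_t}$ and $x_{\pi^i_t}$ have the same initial value and obey the same recursion, so they are equal.

By (1), $\Pi_t$ and $\pi_t$ are realization-equivalent and have the same payoffs and best response values. Hence $\hat\beta_{t+1}\in b_{\epsilon_{t+1}}(\Pi_t)$, which makes $(\Pi_t)$ a generalised weakened fictitious play. Also $\delta(\pi_t)=\delta(\Pi_t)$, which tends to zero if the game has the fictitious play property. ∎

**Proof of Lemma 4.** Call a pure strategy *bad* if it is not a best response to $Z$. There are finitely many pure strategies. So for some $\gamma>0$, every bad strategy earns at least $\gamma$ less than a best response throughout a neighbourhood of $Z$. Let $h\in(0,\frac12)$ be so small that this neighbourhood contains all profiles within $2h$ of $Z$.

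For a given $k$ and $t\le t_k$, put $w_t=\prod_{j=t+1}^{t_k}(1-\alpha_j)$. Then $w_{t_k}=1$ and $w_j-w_{j-1}=\alpha_jw_j$. Unrolling the recursion gives

$$\Pi_{t_k}=w_t\Pi_t+\sum_{j=t+1}^{t_k}\alpha_jw_jB_j+E_t,\qquad \sum_{j=t+1}^{t_k}\alpha_jw_j=1-w_t, \tag{7}$$

where $E_t=\sum_{j=t+1}^{t_k}\alpha_jw_jM_j$.

Let $\tau_k$ be the last $t<t_k$ with $w_t\le1-h$. Since $\sum\alpha_j=\infty$, we have $w_t\to0$ as $k\to\infty$ for each fixed $t$. Thus $\tau_k$ exists for large $k$, and $\tau_k\to\infty$. Since $w_{\tau_k}>1-h-\alpha_{\tau_k+1}$, we also have $w_{\tau_k}\to1-h$.

Next, $E_t\to0$ uniformly on the window $\tau_k\le t\le t_k$. For XFP this is trivial, as $M_j=0$. In general, $w_j>\frac12$ for $j>\tau_k$, so $\sum_{j=t+1}^{t_k}\alpha_j\le2$ by (7). By (4), the sums $S_l=\sum_{j=t+1}^{l}\alpha_jM_j$ with $t\le l\le t_k$ tend to zero uniformly. Summation by parts gives

$$\|E_t\|=\Big\|S_{t_k}-\sum_{l=t+1}^{t_k-1}(w_{l+1}-w_l)S_l\Big\|\le2\max_l\|S_l\|.$$

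Now (7) gives $\|\Pi_{t_k}-\Pi_t\|\le1-w_t+\|E_t\|\le h+o(1)$ on the window. For large $k$, all these $\Pi_t$ therefore lie within $2h$ of $Z$. So for $\tau_k<j\le t_k$, each $\epsilon_j$-best response $B^i_j$ puts probability at most $\epsilon_j/\gamma$ on bad strategies.

Pass to a subsequence along which the following two profiles converge:

$$\Pi_{\tau_k}\to Y,\qquad \frac1{1-w_{\tau_k}}\sum_{j=\tau_k+1}^{t_k}\alpha_jw_jB_j\to B.$$

Since $\epsilon_j\to0$, the profile $B$ gives bad strategies probability zero, so $B\in b(Z)$. Taking $t=\tau_k$ in (7) and letting $k\to\infty$ gives (6). ∎

In the next two proofs, $(\Pi_t)$ is any generalised weakened fictitious play. The statements about XFP then follow from Theorem 3.

**Proof of Corollary 5.** Put $G(B,\Pi)=R^1(B^1,\Pi^2)+R^2(\Pi^1,B^2)$, which is affine in $\Pi$. As $R^1+R^2=0$, we have $G(B,B)=0$ and $\delta(\Pi)=\max_BG(B,\Pi)$, with the maximum attained on $b(\Pi)$.

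Let $L=\limsup_t\delta(\Pi_t)$ and choose a limit point $Z$ with $\delta(Z)=L$. With $h,Y,B$ from Lemma 4,

$$L=G(B,Z)=(1-h)\,G(B,Y)+h\,G(B,B)\le(1-h)\,\delta(Y)\le(1-h)L.$$

Hence $L=0$. ∎

**Proof of Corollary 6.** Dividing $R^i$ by $\kappa_i$ changes the errors by at most a constant factor, so assume $\kappa_i=1$. For $B\in b(Z)$, multilinearity shows that the derivative of $\Phi$ at $Z$ in the direction $B-Z$ is $\sum_i[\Phi(B^i,Z^{-i})-\Phi(Z)]=\delta(Z)$. Equation (6) says $Y=Z-\frac{h}{1-h}(B-Z)$, so

$$\Phi(Y)=\Phi(Z)-h\,\delta(Z)+O(h^2), \tag{8}$$

with a constant that depends only on the game. If $\Phi(\Pi_t)$ converges, then $\Phi(Y)=\Phi(Z)$, and letting $h\to0$ gives $\delta(Z)=0$ at every limit point $Z$. It remains to show that $\Phi(\Pi_t)$ converges.

Sard's theorem (Sard, 1942) states that the critical values of a $C^\infty$ real function on an open subset of $\mathbb R^d$ have measure zero. The profiles with given supports form an open subset of an affine space, possibly a single point. Any equilibrium in this set is a critical point of $\Phi$ on it, because each player is indifferent within their support. There are finitely many supports, so the values of $\Phi$ at equilibria have measure zero.

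Suppose that $\Phi(\Pi_t)$ does not converge. Choose $c$ and $c'$ with

$$\liminf_t\Phi(\Pi_t)<c<c'<\limsup_t\Phi(\Pi_t)$$

such that $c$ is not the value of $\Phi$ at any equilibrium. Take $\rho_k\to\infty$ with $\Phi(\Pi_{\rho_k})>c'$, and let $t_k$ be the first later time with $\Phi(\Pi_{t_k})<c$. By (3) and (4), $\|\Pi_t-\Pi_{t-1}\|\to0$. So along a subsequence $\Pi_{t_k}\to Z$ with $\Phi(Z)=c$, and thus $\delta(Z)>0$.

Apply Lemma 4 with $h$ so small that (8) gives $\Phi(Y)<c$, and that $\Phi<c'$ within $2h$ of $Z$. The window $[\tau_k,t_k]$ then cannot contain $\rho_k$, so $\rho_k<\tau_k<t_k$. By the choice of $t_k$, we have $\Phi(\Pi_{\tau_k})\ge c$. Hence $\Phi(Y)\ge c$, a contradiction. ∎

## B. The Fictitious Play Property

This example is not used in the proofs. It shows that convergence of ordinary fictitious play cannot replace Definition 2 in Theorem 3.

Three players simultaneously choose 0 or 1, so (5) is plain averaging. Let $p,q,r$ be their probabilities of choosing 1, and let

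$$R^1=-p(q+r),\qquad R^2=q(2pr+p-1),\qquad R^3=r(2pq+p-1).$$

If $q+r>0$, player 1 strictly prefers 0. If $p<\frac13$, so do the others. The equilibria are therefore exactly the profiles with $q=r=0$. An ordinary fictitious play either stays in this set, or has $q+r>0$ from some time on. In the second case $p\to0$, and then $q,r\to0$. Thus every ordinary fictitious play converges to equilibrium.

Now run XFP with $\alpha_t=1/t$ from $(0,0,0)$, in rounds with $\eta=\frac14,\frac18,\dots$. Players 2 and 3 act alike, and their gain from choosing 1 over 0 is $g=2pq+p-1$. Each round starts with $q=r\le\eta$ and has three finite phases.

1. Play $(1,0,0)$ until $p\ge1-\eta$. Here $q+r\le2\eta$ and $g\le2\eta$. At the end, $|p+q-1|\le\eta$.
2. Play $(0,1,1)$ until $p<\frac12$. This preserves $|p+q-1|\le\eta$, and $g\ge p+q-1\ge-\eta$ while $p\ge\frac12$. At the end, $q>\frac12-\eta\ge\frac14$.
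3. Play $(0,0,0)$ until $q\le\eta/2$. Here $p<\frac12$, so $g\le p+q-1\le\eta$.

Every action played is a $2\eta$-best response, so (3) holds. Yet $q$ exceeds $\frac14$ in every round, and this XFP process does not converge to equilibrium.
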